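# MINIMAX RECOVERY OF SETS WITH SMOOTHLY PARAMETRISED BOUNDARIES IN QUASI-POLYNOMIAL TIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate a set in an $N$-dimensional black-and-white picture whose boundary is the image of a sphere under a map of smoothness $\gamma\ge1$. The map may have arbitrary singularities and self-intersections. For fixed $N$ and $\gamma$, the exact minimax rate is attained in quasi-polynomial time, and it is attained up to a power of the logarithm in polynomial time. The estimator needs neither the contrast nor the Hölder constant, and $\gamma$ only determines how large its computing budget must be. We treat edge estimation with uniform random design and a density model. In the density model, adaptation to the contrast assumes a volume bounded away from 0 and 1 by a known amount.

*Key words and phrases.* Boundary estimation, Dudley classes, adaptation, computational complexity, polynomial partitioning.

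## 1. Introduction

Mammen and Tsybakov (1995), cited below as MT, found the optimal rate for estimating sets in the classes of Dudley (1974). With $n$ observations and contrast $a$ it is $(na^2)^{-\gamma/(\gamma+N-1)}$. Their estimator maximises the likelihood over a net whose size is exponential in a power of $na^2$. It depends on the smoothness parameters and, in the density model, on $a$. They asked whether $a$ is needed, and remarked that optimal estimators appear hard to compute when $\gamma>1$.

Adaptive procedures based on nets [Tsybakov (2004)] have the same exponential cost. Other work concerns simpler geometries. Algorithms exist for boundary fragments and star-shaped sets [Korostelev and Tsybakov (1993)], for planar edges with $\gamma\le2$ [Donoho (1999)] and for Lipschitz-type boundaries [Scott and Nowak (2006)]. Rates within logarithmic factors of the optimum were obtained by Tsybakov and van de Geer (2005) for fragments, by Li and Ghosal (2017) for star-shaped sets, and by Kim and Ohn (2026) for finite intersections of planar fragments. We know of no earlier method that is faster than exponential search and comes close to the optimal rate on the full classes with $\gamma>1$.

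In this paper the risk bound of MT is obtained on the full classes in time $\exp\{(\log n)^{O(1)}\}$. Polynomial time suffices if a power of the logarithm is conceded. We also answer the question about $a$. It is not needed when the volume of the set stays away from 0 and 1, but it cannot be dispensed with in the generality of MT.

The difficulty is that a Dudley boundary need not consist locally of a bounded number of graphs. The curve $k^{-\gamma}(\sin kt,\sin(k+1)t)$ has bounded Hölder norm and cuts a square of area of order $\varepsilon=k^{-2\gamma}$ into about $\varepsilon^{-1/\gamma}$ regions. This number is as large as the $\varepsilon$-entropy of the whole class. We show that every set of measure $\varepsilon$ nevertheless contains a sufficiently large piece on which the picture has a short description. The errors of a preliminary estimate can therefore be corrected by a search over short descriptions.

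The main tool is the polynomial partitioning of Guth and Katz (2015), with neighbourhoods of zero sets removed as in Guth (2016). We apply it simultaneously to all coordinate projections, along a sequence of scales. Studying smooth maps through semialgebraic approximations is Yomdin's method [Yomdin and Comte (2004)]. The estimator borrows from minimum complexity estimation [Barron and Cover (1991)] and from greedy learning of decision lists [Rivest (1987)].

## 2. Smoothness classes of regions

Let $N\ge2$, $d=N-1$, $\Omega=[0,1]^N$, $\gamma\ge1$ and $L>0$. Fix a finite smooth atlas of $S^d$ as in MT. Consider maps $g:S^d\to\Omega$ whose coordinates have, in every chart, derivatives of order $k=\lceil\gamma\rceil-1$ that are Hölder with exponent $\gamma-k$ and constant $L$.

Let $w(x)$ be the winding number of $g$ around a point $x\notin\operatorname{range}(g)$. The class $\mathscr G_{\gamma,L}$ consists of the sets
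$$G=\operatorname{range}(g)\cup\{x:w(x)\ne0\}.$$
By Hopf's degree theorem this agrees with Dudley's definition through homotopy. We write $\lambda$ for Lebesgue measure and note that $\lambda(\operatorname{range}(g))=0$. Put $f=1$ on $G$ and $f=-1$ elsewhere. The loss is $d_1(G,G')=\lambda(G\triangle G')$.

## 3. Statistical models

The contrast $a\in(0,1/2]$ may depend on $n$.

**MODEL 1.** The observations are independent pairs $(X_i,Y_i)$, $i\le n$. Here $X_i$ is uniform on $\Omega$ and, given $X_i$, the value $Y_i\in\{-1,1\}$ equals $f(X_i)$ with probability $1/2+a$.

**MODEL 2.** The observations $X_1,\dots,X_n$ are independent with density $p$ on $\Omega$ proportional to $1+2af$. We assume $\lambda_0\le\lambda(G)\le1-\lambda_0$ for a known $\lambda_0>0$.

The two models can be handled together. For a bounded function $\chi$ define the *score* of one observation by $\zeta(\chi)=Y\chi(X)$ in Model 1 and by $\zeta(\chi)=\chi(X)-\int\chi$ in Model 2. Put $\Gamma=1$ in Model 1 and $\Gamma=1/\lambda_0$ in Model 2. Then
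$$\mathbf E\zeta(\chi)=\int\chi\mu,\qquad \operatorname{Var}\zeta(\chi)\le\Gamma\int\chi^2,\qquad|\zeta(\chi)-\mathbf E\zeta(\chi)|\le2\sup|\chi|,\tag{3.1}$$
where $\mu=2af$ in Model 1 and $\mu=p-1$ in Model 2. In both cases
$$\mu=\theta f-\beta,\qquad a\le\theta\le\Gamma,\qquad|\beta|\le\theta,$$
with $\beta=0$ in Model 1. The average of the scores over a block of observations is denoted by $\bar\zeta$.

## 4. Upper risk bounds

Our estimator $\hat G_{n,B}$ depends only on the model, the data, $\Gamma$ and an integer budget $B$. It is computed in $O((n2^B)^{C})$ operations, with $C$ depending only on $N$.

**THEOREM 4.1.** *For every $N\ge2$ and $\gamma\ge1$ there is $K=K(N,\gamma)$ with the following property. Assume Model 1 or Model 2, let $G\in\mathscr G_{\gamma,L}$, $q>0$ and $na^2\ge2$.*

(i) *If $B\ge(\log n)^K$, then*
$$\mathbf E_G\,d_1^q(\hat G_{n,B},G)\le C\,(na^2)^{-q\gamma/(\gamma+N-1)}.$$

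(ii) *If $B\ge K\log n$, then*
$$\mathbf E_G\,d_1^q(\hat G_{n,B},G)\le C\left(\frac{\log^K(na^2)}{na^2}\right)^{q\gamma/(\gamma+N-1)}.$$

*The constant $C$ depends only on $N,\gamma,L,q,\Gamma$ and the atlas.*

The rate in (i) is that of Theorem 4.1 of MT, and is optimal by their Theorem 5.1. The smallest budgets allowed in (i) and (ii) give quasi-polynomial and polynomial time, respectively. If $\log B/\log\log n\to\infty$, however slowly, one estimator attains the exact rate for all $\gamma$, $L$ and $a$.

We now define the estimator. Fix a universal Turing machine with polynomial overhead. Run a program of $b$ bits for $2^b$ steps on the first $b$ binary digits of the coordinates of $x\in\Omega$. Let $\pi(x)$ be the output if it is $\pm1$, and 0 otherwise. We call $\pi$ a *pattern of length $b$*. There are at most $2^b$ such patterns, and each is constant on dyadic pixels of side $2^{-b}$. After padding, any fixed algorithm that uses $b_0$ bits of data, $b_0$ digits and time $2^{O(b_0)}$ defines a pattern of length $O(b_0)$.

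*Candidates.* Take integers $1\le i\le\Gamma\sqrt n$ and $|j|\le i$, with $j=0$ in Model 1. Put
$$\tilde\theta=i/\sqrt n,\qquad\tilde\beta=j/\sqrt n,\qquad R=\lceil\log_2(2i^2)\rceil.$$
Start from $\phi\equiv-1$ and perform *stages* $s=R,\dots,1$. Each stage begins with $F=\varnothing$ and has *rounds* $t=R,\dots,1$. Round $t$ of stage $s$ uses a fresh block of $\lfloor n/(8s^2t^2)\rfloor$ observations, and is skipped if the block is empty. Together the blocks use less than half of the sample.

At the start of a round, for each pattern $\pi$ of length $b\le B$ put $\Delta=\{\pi=-\phi\}\setminus F$. Approve $\pi$ if
$$\lambda(\Delta)\ge10^6\,\Gamma\,\frac{s^2t^2(b+R^2)}{i^2}\quad\text{and}\quad\bar\zeta(\pi1_\Delta)+\tilde\beta\int_\Delta\pi\ge0.9\,\tilde\theta\lambda(\Delta).\tag{4.1}$$
Go through the approved patterns in a fixed order, and add $\Delta$ to $F$ whenever at least half of $\Delta$ is not yet in $F$. At the end of the stage change the sign of $\phi$ on $F$. Call the final function $\phi_{ij}$, and put $\mu_{ij}=\tilde\theta\phi_{ij}-\tilde\beta$.

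*Selection.* Using the last $\lceil n/2\rceil$ observations, choose $(i,j)$ to minimise
$$\int\mu_{ij}^2-2\bar\zeta(\mu_{ij})+90\,\Gamma\,\frac{\log(2i)}n,\tag{4.2}$$
and set $\hat G_{n,B}=\{\phi_{ij}=1\}$. All sets involved are unions of pixels of side $2^{-B}$, which gives the stated running time.

**REMARK 1.** The constants and exponents are far too large for practical use. We do not know whether the exact rate can be attained in polynomial time on the whole class. For uniformly immersed boundaries it can; see Remark 4.

The proof rests on the following geometric result, proved in Section 5. For a pattern $\pi$ and a measurable set $E\subset\Omega$ define the *yield*
$$y(\pi,E)=\lambda(E\cap\{\pi=f\})-25\,\lambda\{\pi=-f\}.$$

**PROPOSITION 4.2.** *There are $K_0=K_0(N,\gamma)$, and $c,\varepsilon_0>0$ depending also on $L$, with the following property. Let $G\in\mathscr G_{\gamma,L}$, $0<\lambda(E)=\varepsilon\le\varepsilon_0$ and $\ell=\log(1/\varepsilon)$.*

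(i) *Some pattern of length $b\le\ell^{K_0}$ has $y(\pi,E)\ge c\,(b+\ell^2)\,\varepsilon^{1+d/\gamma}$.*

(ii) *Some pattern of length $b\le K_0\ell$ has $y(\pi,E)\ge\ell^{-K_0}\varepsilon^{1+d/\gamma}$.*

**PROOF OF THEOREM 4.1.** Since $d_1\le1$, we may assume that $na^2$ exceeds a large constant. Consider the candidate with $i=\lfloor\theta\sqrt n\rfloor$ and with $j$ equal to $\beta\sqrt n$ rounded towards zero. Then $i^2\ge na^2/4$, $i\ge200$, and every block has size at least $n/(16s^2t^2)$.

In a given round, condition on the earlier blocks and take a pattern satisfying the first condition in (4.1). By (3.1) and Bernstein's inequality, $\bar\zeta(\pi1_\Delta)$ is within $0.01\,\tilde\theta\lambda(\Delta)$ of its mean, except with probability $2e^{-2(b+R^2)}$. A union bound shows that this holds for all such patterns and all rounds with probability at least $1-R^2e^{-2R^2}$. We work on this event.

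Replacing $(\theta,\beta)$ by $(\tilde\theta,\tilde\beta)$ changes the mean by at most $2\tilde\theta\lambda(\Delta)/i$. Hence the statistic in (4.1) is within $0.02\,\tilde\theta\lambda(\Delta)$ of
$$\tilde\theta\big[\lambda(\Delta)-2\lambda(\Delta\cap\{\pi=-f\})\big].$$
This has two consequences.

First, an approved pattern is wrong on at most 6% of $\Delta$. So at most 12% of each addition to $F$ consists of points where $\phi=f$. The errors created by a stage therefore have measure at most $0.12/0.88<1/7$ times that of the errors present at its start.

Second, a pattern is approved whenever it satisfies the first condition in (4.1) and $\lambda(\Delta)\ge25\lambda\{\pi=-f\}$. The round then at least halves $\lambda(\Delta)$. Since $t^22^{1-t}\le3$ and $2^{-R}\le i^{-2}$, at the end of stage $s$ every pattern of length $b\le B$ satisfies
$$\lambda(\{\pi=-\phi\}\setminus F)\le25\lambda\{\pi=-f\}+3\cdot10^6\,\Gamma s^2(b+R^2)/i^2.$$
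Thus every subset $E$ of the uncorrected errors $\{\phi\ne f\}\setminus F$ satisfies
$$y(\pi,E)\le3\cdot10^6\,\Gamma s^2(b+R^2)/i^2.\tag{4.3}$$

In case (i) put $\varepsilon_s=(C_1s^2/i^2)^{\gamma/(\gamma+d)}$, with $C_1$ a large constant. In case (ii) put $\varepsilon_s=(R^{K_0+5}/i^2)^{\gamma/(\gamma+d)}$. Then $\log(1/\varepsilon_s)$ is at most $R$ and at least a constant multiple of $R$, while $R\le2\log n$. For $K$ large, the patterns of Proposition 4.2 are within the budget, and they contradict (4.3) if $\lambda(E)=\varepsilon_s$. So the uncorrected errors have measure less than $\varepsilon_s$.

Let $\psi$ be the rate claimed in the theorem for $q=1$. Summing over the stages gives
$$\lambda\{\phi_{ij}\ne f\}\le7^{-R}+\sum_{s=1}^R7^{1-s}\varepsilon_s\le C\psi.$$
Consequently $\int(\mu_{ij}-\mu)^2\le C\theta^2\psi$.

We turn to the selection and condition on the candidates. Write $\chi'=\mu_{i'j'}-\mu$, so that $|\chi'|\le4\Gamma$. Apart from the penalty and a term common to all candidates, (4.2) equals $\int\chi'^2-2(\bar\zeta(\chi')-\mathbf E\bar\zeta(\chi'))$. By Bernstein's inequality, with probability at least $1-2e^{-R^2}$, all $(i',j')$ satisfy
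$$2|\bar\zeta(\chi')-\mathbf E\bar\zeta(\chi')|\le\tfrac12\int\chi'^2+30\,\Gamma\,\frac{3\log(2i')+R^2}{n}.$$
The selected function $\hat\mu$ then satisfies
$$\int(\hat\mu-\mu)^2\le3\int(\mu_{ij}-\mu)^2+CR^2/n\le C\theta^2\psi.\tag{4.4}$$

The set $\{|\hat\mu-\mu|\ge\theta\}$ thus has measure at most $C\psi$, and outside it $G$ coincides with $\{\hat\mu>-\beta\}$. In Model 1 the latter set is $\hat G_{n,B}$. In Model 2 it is $\hat G_{n,B}$, $\varnothing$ or $\Omega$, and the last two are excluded once $C\psi<\lambda_0$. Hence $d_1(\hat G_{n,B},G)\le C\psi$ outside an event of probability $O(e^{-R^2})=O(\psi^q)$. $\square$

**REMARK 2.** MT take $a$ as known in Model 2 and impose only a one-sided volume condition. Theorem 4.1 extends to that setting. Suppose that $a$ is known, and that we know either that $\lambda(G)\ge\lambda_0$, or that $\lambda(G)\le1-\lambda_0$ and $a\le1/4$. Take $\Gamma=\max(3,1/\lambda_0)$, and note that $\theta\le Ca$.

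Restrict the selection to candidates with $\tilde\theta\ge a/2$ whose sets satisfy the same volume condition with $\lambda_0/2$, and return $\varnothing$ if there are none. The candidate studied above qualifies, so (4.4) holds. On $G\setminus\hat G$ the function $\mu-\hat\mu$ is constant and exceeds all its other values by at least $a$. The complement of $G\setminus\hat G$ has measure at least $\lambda_0/2$. Hence $\int(\hat\mu-\mu)^2\ge a^2\lambda_0\lambda(G\setminus\hat G)/8$. A symmetric argument applies to $\hat G\setminus G$, and the theorem follows.

**REMARK 3.** If arbitrarily small sets are allowed, as in MT for $a\to0$, adaptation to $a$ is impossible. Let $P_0$ be the law of the sample for $\lambda(G_0)\le n^{-2}$ and $a=1/\log n$. Let $P_1$ be its law for a fixed $G_1$ of positive measure and $na^2=\sqrt{\log n}$.

The law $P_0$ is within $O(1/n)$ of the uniform law $P_*$ in total variation. By the Cauchy–Schwarz inequality, $P_1(A)^2\le P_*(A)\exp(C\sqrt{\log n})$ for all events $A$. Take $A=\{\lambda(\hat G)\ge\lambda(G_1)/2\}$. If $\hat G$ is consistent under $P_1$, then $P_0(A)\ge n^{-o(1)}$. Its risk under $P_0$ is therefore at least $n^{-o(1)}$.

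## 5. Short descriptions of regions

In this section $C$ denotes constants depending only on $N$ and $\gamma$. The constants $C_L$ and $c_L$ may also depend on $L$ and the atlas. Distances in $\mathbb R^N$ are taken in the maximum norm. The facts (P1)–(P4) about polynomials are stated in the Appendix.

*Tubes.* Identify $S^d$ radially with the surface $\Sigma$ of a unit cube. On each face, $g$ has Hölder norm at most $C_L$. Let $\mathscr D_j$ be the set of closed dyadic cubes of side $2^{-j}$ in these faces; we call $j$ their *level*.

On each $Q\in\mathscr D_j$, let $g_j$ be the tensor product interpolant of $g$ of degree $\lceil\gamma\rceil$ in each variable, at equispaced nodes. The nodal values are rounded to multiples of $2^{-\lceil j\gamma\rceil}$. Then $g_j$ is continuous on $\Sigma$ and
$$|g-g_j|\le\delta_j:=L_12^{-j\gamma},\qquad1\le L_1\le C_L.$$
The *tube* $T_Q$ is the closed $3\delta_j$-neighbourhood of $g_j(Q)$. It has diameter at most $C_L2^{-j}$. Since $\delta_{j+1}\le\delta_j/2$, for dyadic $Q'\subset Q\in\mathscr D_j$ we have
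$$T_{Q'}\subset\{x:\operatorname{dist}(x,g_j(Q'))\le3\delta_j\}\subset T_Q.\tag{5.1}$$

Any $N$ polynomials in $d$ variables are algebraically dependent, so $g_j(Q)$ lies in an algebraic hypersurface of degree at most $C$. Put $W_j=\bigcup_{Q\in\mathscr D_j}T_Q$. Lemma A.1 gives, for every cube $A$ of side $s\ge\delta_j$,
$$\lambda(T_Q\cap A)\le Cs^d\delta_j,\qquad\text{and hence}\qquad\lambda(W_j)\le C_L2^{-j\gamma}.\tag{5.2}$$

*Winding numbers.* Put $g_{-1}=0$. For $Q\in\mathscr D_j$ consider the map $(t,s)\mapsto(1-s)g_{j-1}(t)+sg_j(t)$ on the interior of $Q\times[0,1]$. Let $w_Q(x)$ be the sum of the signs of its Jacobian over the nondegenerate preimages of $x$. With a suitable orientation, $\sum_{Q\in\mathscr D_j}w_Q$ is almost everywhere the difference of the winding numbers of $g_j$ and $g_{j-1}$. Therefore
$$w=\sum_Qw_Q\quad\text{almost everywhere}.\tag{5.3}$$
For $j\ge1$, $w_Q$ vanishes outside the tube of the parent of $Q$. By Bézout's theorem $|w_Q|\le C$.

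Apply the Tarski–Seidenberg theorem with the coefficients of $g_{j-1}$ and $g_j$, and the radius $3\delta_j$, as parameters. It gives a set $\mathscr R_Q$ of at most $C$ polynomials, of degree at most $D=D(N,\gamma)$, whose signs determine both $w_Q$ and $1_{T_Q}$. We normalise each of them to have largest coefficient of modulus 1.

*Walls.* Fix a large integer $U\ge L_1$. By (P4) there is $\tau=2^{-CU}$ such that the set
$$Z_U=\{x\in\Omega:|P(x)|\le\tau\text{ for some }P\in\mathscr R_Q,\ Q\text{ of level at most }U\}$$
has measure at most $2^{-3\gamma U}$. Let $M$ be the dimension of the space of polynomials of degree at most $D$. The *walls* of $Q$ are the polynomials
$$P\pm\tau\big(1+\tfrac1{4M}\big)^i,\qquad P\in\mathscr R_Q,\quad0\le i\le CU,$$
where the last threshold exceeds $\sup_\Omega|P|$. A wall *splits* a set $S$ if it takes both positive and nonpositive values on $S$.

For $u\le U$, let $\mathscr A_u(S)$ consist of the cubes of level 0 and of the cubes of level at most $u$ whose parent's tube meets $S$. Let $\kappa_u(S)$ be the number of pairs formed by a cube of $\mathscr A_u(S)$ and one of its walls that splits $S$.

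The next lemma is the central step.

**LEMMA 5.1.** *Let $\gamma>1$, $U\ge C_L$, $E\subset\Omega$ and $\lambda(E)\ge2^{-3\gamma U/2}$. Then there is $S\subset E$ with*
$$\lambda(S)\ge U^{-C}2^{-NU}\lambda(E)^{1-1/\gamma},\qquad\kappa_U(S)\le U^C2^{-U}\lambda(E)^{-1/\gamma}.$$

**PROOF.** Below, $J$ and $J'$ are subsets of $[N]=\{1,\dots,N\}$, and $x_J$ denotes the corresponding coordinates of $x$.

*Step 1. Regularisation.* For $\varnothing\ne J\ne[N]$, let $\varphi_J(x_J)$ be the measure of the section of $E$ over $x_J$. The points where $\varphi_J<2^{-N-1}\lambda(E)$ for some $J$ form at most half of $E$. Sort the other points by the dyadic orders of all $\varphi_J$. This gives $E_1\subset E$ with $\lambda(E_1)\ge U^{-C}\lambda(E)$, and numbers $F_J$ such that $F_J/2<\varphi_J\le F_J$ on $E_1$.

Let $X$ be uniform on $E_1$. We shall construct nested partitions $\mathscr P_u$ of $E_1$, starting from $\mathscr P_0=\{E_1\}$ and ignoring null cells. Let $H_J^u$ be minus the binary logarithm of the conditional density of $X_J$, given the cell of $\mathscr P_u$ that contains $X$, evaluated at $X_J$. Thus $H_\varnothing^u=0$, and $H^u_{[N]}$ is the logarithm of the measure of that cell.

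Put $\alpha_J=\mathbf EH_J^0$. Then $\alpha_J\le0$ because $E_1\subset\Omega$. For $\varnothing\ne J\ne[N]$, the density of $X_J$ is at most $F_J/\lambda(E_1)$, and it is carried by a set of measure at most $2\lambda(E)/F_J$. So $H_J^0\ge\log_2(\lambda(E_1)/F_J)$ and $\alpha_J\le\log_2(2\lambda(E)/F_J)$. It follows that, for all $J$,
$$\mathbf E|H_J^0-\alpha_J|\le C\log U.\tag{5.4}$$

*Step 2. The partitions.* For $J\ne\varnothing$ define the critical level
$$u_J=\max_{J'\subsetneq J}\frac{\alpha_{J'}-\alpha_J}{\gamma|J\setminus J'|}\ge0.$$
Let $c_0=\min\{1/2,(\gamma-1)/(3N)\}$. Starting at $u=0$, we pass from $u$ to $u'=u+v$, where
$$v=\max\{1,\lfloor c_0\min_J|u-u_J|\rfloor\}.$$
The last step is shortened so as to end at $U$. Each dyadic range of distances from each $u_J$ accounts for at most $C$ steps. Hence there are at most $C\log U$ steps.

Put $r=2^v$ and $\rho=3\delta_u$, and fix $S\in\mathscr P_u$. For each $J\neq\varnothing$, apply (P1) to the conditional law of $X_J$ given $X\in S$. This gives a polynomial $P_J$ on $\mathbb R^J$ of degree at most $r$. Call $x$ *$J$-safe* if $x_J$ is at distance more than $\rho$ from the zero set of $P_J$.

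Divide $S$ first according to the family $\mathscr J$ of all $J$ for which a point is $J$-safe. Then divide each part according to the components of $\{P_{\mathscr J}\ne0\}\subset\mathbb R^N$, where $P_{\mathscr J}(x)=\prod_{J\in\mathscr J}P_J(x_J)$. The resulting sets are the *children* of $S$, and all children together form $\mathscr P_{u'}$. By (P2), $S$ has at most $Cr^N$ children.

*Step 3. Few walls split the cells.* Let $k_j(S)$ be the number of tubes of level $j$ that meet $S$. We claim that
$$\sum_{S'\text{ child of }S}k_j(S')\le Cr^dk_u(S),\qquad u\le j\le u'.\tag{5.5}$$
Fix $\mathscr J$ and $Q\in\mathscr D_u$ whose tube meets $S$. Suppose that $Q'\subset Q$ has level $j$ and that $x\in T_{Q'}\cap S'$, where $S'$ is a child with family $\mathscr J$. The $\rho$-neighbourhood of $x$ contains no zero of $P_{\mathscr J}$, and by (5.1) it meets $g_u(Q')$. So some interior point $t$ of $Q'$ is mapped by $g_u$ into the component that defines $S'$.

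Multiply the polynomial $P_{\mathscr J}\circ g_u|_Q$ by the equations of the grid hyperplanes of level $j$ in $Q$. The product is a polynomial in $d$ variables of degree at most $Cr$. The component of its nonzero set that contains $t$ determines both $Q'$ and $S'$. Now (P2) gives (5.5).

A wall that splits a child has a zero in the component defining that child. By (P2), each wall therefore splits at most $Cr^d$ children. Also $\mathscr A_u(S')\subset\mathscr A_u(S)$, and the cubes of $\mathscr A_{u'}(S')$ of level above $u$ have at most $CU\sum_{j=u}^{u'-1}k_j(S')$ walls. For $\omega_u=\kappa_u+U^2k_u$ we obtain
$$\sum_{S'}\omega_{u'}(S')\le Cr^d\omega_u(S).$$
Initially $\omega_0\le CU^2$, and there are at most $C\log U$ steps. Hence
$$\sum_{S\in\mathscr P_u}\omega_u(S)\le U^C2^{du}.\tag{5.6}$$

*Step 4. The cells become small.* Put
$$z_J^u=H_J^u-(1-1/\gamma)\alpha_J+|J|u,\qquad z_J^*=\max_u(z_J^u)_+ ,$$
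where the maximum is over the levels visited. We prove by induction on $|J|$ that
$$\mathbf Ez_J^*\le C\log U.\tag{5.7}$$
This is trivial for $J=\varnothing$. Let $\bar z=\max_{J'\subsetneq J}z_{J'}^*$. We write $\xi$ for various nonnegative random variables with mean at most $C$.

For $J'\subset J$, the difference $H_J^u-H_{J'}^u$ is minus the logarithm of the conditional density of $X_{J\setminus J'}$, given $X_{J'}$ and the cell. A likelihood ratio has mean at most 1. So for any two visited levels $u_1\le u_2$,
$$H_J^{u_2}-H_{J'}^{u_2}\le H_J^{u_1}-H_{J'}^{u_1}+\xi.\tag{5.8}$$

First let $u\le u_J+1$, and let $J'$ attain the maximum in the definition of $u_J$. Comparing levels $u$ and 0 in (5.8) gives
$$z_J^u\le z_{J'}^u+|J\setminus J'|(u-u_J)+e+\xi\le\bar z+N+e+\xi,\tag{5.9}$$
where $e=|H_J^0-\alpha_J|+|H_{J'}^0-\alpha_{J'}|$.

Every other visited level is reached by a step from some $u\ge u_J$. For such a step, (5.8) with $J'=\varnothing$ gives
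$$z_J^{u'}\le z_J^u+Nv+\xi.\tag{5.10}$$
Call $X$ *thick* if $H_J^u-H_{J'}^u\ge|J\setminus J'|\log_2(r^2\rho)$ for all $J'\subsetneq J$. We distinguish three cases.

(a) *$X$ is $J$-safe.* Its child $S'$ projects into one component of $\{P_J\ne0\}$, and this component has conditional probability at most $Cr^{-|J|}$ given $S$. Therefore
$$\mathbf E\big[2^{H_J^{u'}-H_J^u}\mid S'\big]\le Cr^{-|J|},$$
and so $z_J^{u'}\le z_J^u+\xi$.

(b) *$X$ is thick but not $J$-safe.* Then $X_J$ lies almost surely in one of the sets $Z_I$ of Lemma A.1. The conditional density of $X_I$, given $X_{J\setminus I}$ and $S$, is at most $(r^2\rho)^{-|I|}$ at $X$. So this case has probability at most $C/r$. Since $v2^{-v}$ is bounded, the term $Nv$ in (5.10) can be absorbed in $\xi$.

(c) *$X$ is not thick.* Take $J'$ violating the condition, and use $\alpha_{J'}-\alpha_J\le\gamma|J\setminus J'|u_J$. This gives
$$z_J^u-z_{J'}^u\le|J\setminus J'|\,\big[2v-(\gamma-1)(u-u_J)+\log_2(3L_1)\big].$$
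The choice of $v$ ensures that $3Nv\le3N+(\gamma-1)(u-u_J)$. As $L_1\le U$, (5.10) yields $z_J^{u'}\le\bar z+C\log U+\xi$.

In all cases $z_J^{u'}\le\max\{z_J^u,\bar z+C\log U\}+\xi$. Together with (5.9), this bounds $z_J^*$ by $\bar z+e+C\log U$ plus a sum of at most $C\log U$ variables $\xi$. Now (5.4) and the induction hypothesis give (5.7).

Take $J=[N]$ and apply Markov's inequality. At least half of $E_1$ lies in cells of $\mathscr P_U$ of measure at most
$$V=U^{C}2^{-NU}\lambda(E_1)^{1-1/\gamma}.$$
Our assumptions and $N\ge2$ ensure that $V<\lambda(E_1)$.

*Step 5. Regrouping.* For some step from $u$ to $u'$, the children of measure at most $V$ of cells of measure greater than $V$ have total measure at least $\lambda(E_1)/(2U)$. Choose a point in each of these children, and order the children of each parent by (P3).

Merge consecutive children into groups of measure between $V/(4U)$ and $2V$, leaving less than $V/(4U)$ unused in each parent. There are at most $\lambda(E_1)/V$ parents. So we obtain at least $\lambda(E_1)/(8UV)$ groups.

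A wall that splits a group either splits one of its members or separates two consecutive chosen points. It therefore splits at most $CUr^d$ groups of one parent. The bound (5.5) persists under merging. As in Step 3, it follows that the sum of $\omega_{u'}$ over all groups is at most $U^C2^{du'}$.

By (5.1), every set $S$ satisfies $\kappa_U(S)\le C2^{d(U-u')}\omega_{u'}(S)$. Hence some group $S$ has
$$\kappa_U(S)\le U^C2^{dU}V/\lambda(E_1),\qquad\lambda(S)\ge V/(4U).$$
Since $U^{-C}\lambda(E)\le\lambda(E_1)\le\lambda(E)$, the lemma follows. $\square$

The set just constructed may be very complicated. The next lemma encloses it in a simple set on which the picture is easy to describe.

**LEMMA 5.2.** *Let $S\subset\Omega\setminus(W_U\cup Z_U)$ have positive measure. There is a pattern of length at most $CU(\kappa_U(S)+1)$ which, outside a set of measure $2^{-2(N+1)\gamma U}$, equals $f$ on $S$ and nowhere equals $-f$.*

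**PROOF.** Choose Fekete points $x_1,\dots,x_M$ in the closure of $S$, that is, points maximising the modulus of the interpolation determinant for degree $D$. Their Lagrange polynomials $p_1,\dots,p_M$ are bounded by 1 on $S$. Put $\Pi=4M-\sum p_i^2$. Then $\Pi>0$ on $S$, and $\sum|p_i|\le2M$ on $\{\Pi>0\}$.

Let $\mathscr A=\mathscr A_U(S)$, and let $\mathscr A'$ consist of those cubes of $\mathscr A$ that have a wall splitting $S$. Take $Q\in\mathscr A\setminus\mathscr A'$ and $P\in\mathscr R_Q$. The values of $P$ on $S$ lie between two consecutive thresholds of the same sign, so $|P(x_i)-P(x_1)|\le|P(x_1)|/(4M)$. Interpolation gives $|P-P(x_1)|\le|P(x_1)|/2$ on $\{\Pi>0\}$. Thus $w_Q$ and $1_{T_Q}$ are constant there.

Define
$$O=\{\Pi>0\}\setminus\bigcup\{T_Q:Q\in\mathscr A',\ T_Q\cap S=\varnothing\}.$$
Then $O\supset S$, and $O$ misses $T_Q$ whenever $Q\in\mathscr A$ and $T_Q$ misses $S$.

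Now let $Q\notin\mathscr A$ be of any level. Since $S\cap W_U=\varnothing$, the tube of the parent of $Q$ misses $S$. The largest ancestor of $Q$ whose tube misses $S$ belongs to $\mathscr A$. By (5.1), $w_Q=0$ on $O$. So (5.3) gives
$$w=w_0+\sum_{Q\in\mathscr A'}w_Q\quad\text{almost everywhere on }O,$$
with an integer $|w_0|\le C2^{dU}$.

The function $f1_O$ is therefore described by $w_0$, by $C(\kappa_U(S)+1)$ polynomials of bounded degree, and by tables of bounded size. Normalise the polynomials, and round their coefficients and the point $x$ to $CU$ binary digits. By (P4), for $C$ large this changes the result only on a set of the stated measure. $\square$

**PROOF OF PROPOSITION 4.2.** Throughout, $\varepsilon$ is taken small enough in terms of $N$, $\gamma$ and $L$. For both choices of $U$ below, $U$ is of order $\ell$ and $\varepsilon/4\ge2^{-3\gamma U/2}$. Hence $\lambda(Z_U)\le\varepsilon/4$, and the exceptional set in Lemma 5.2 has measure at most $\varepsilon^{N+1}$, which is negligible. Assume first that $\gamma>1$.

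*Proof of* (ii). Let $U$ be the least level at which the bound (5.2) for $\lambda(W_U)$ is at most $\varepsilon/4$. Apply Lemma 5.1 to $E\setminus(W_U\cup Z_U)$. We get $S$ with $\lambda(S)\ge U^{-C}\varepsilon^{1+d/\gamma}$ and $\kappa_U(S)\le U^C$.

By (P2), the signs of the walls counted in $\kappa_U(S)$ divide $S$ into at most $U^C$ parts of positive measure. The largest part has $\kappa_U=0$. Lemma 5.2 applied to it gives the required pattern.

*Proof of* (i). Put $\Lambda=\ell^{K_1}$, with $K_1=K_1(N,\gamma)\ge2$ to be chosen. Define $U$ by
$$\tfrac12\Lambda\varepsilon^{1/\gamma}<h:=2^{-U}\le\Lambda\varepsilon^{1/\gamma}.$$

*Case 1: $\lambda(E\setminus W_U)\ge\varepsilon/2$.* Lemmas 5.1 and 5.2 give a pattern with
$$b+\ell^2\le\ell^C\Lambda,\qquad y(\pi,E)\ge\ell^{-C}\Lambda^{d+1}\varepsilon^{1+d/\gamma}.$$
The exponent $C$ does not depend on $K_1$. So $K_1\ge2C$ proves (i) in this case.

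*Case 2: $\lambda(E\cap W_U)>\varepsilon/2$.* Divide $\Omega$ into dyadic *boxes* of side $h$. Let $n_A$ be the number of tubes of level $U$ that meet the box $A$. Then $\sum_An_A\le C_Lh^{-d}$. Put $\gamma'=\min(\gamma-1,1)$ and $\sigma=\Lambda^{-\gamma-1}$. Call $A$ *heavy* if $n_A>\sigma^{-1-d-d/\gamma'}$, and *light* otherwise. We first show that heavy boxes contain little of $W_U$.

Call $Q\in\mathscr D_U$ *regular* if the least singular value of $Dg$ at its centre is at least $\sigma$. If $Q$ is not regular, Taylor's formula and $h^{\gamma'}\le\sigma$ show that $T_Q$ lies within $C_L\sigma h$ of a $(d-1)$-dimensional affine subspace. So $T_Q$ is covered by $C_L\sigma^{1-d}$ cubes of side $\sigma h\ge\delta_U$. By (5.2), all such tubes together have measure at most $C_L\sigma\delta_U$.

Next divide the faces of $\Sigma$ into $C_L\sigma^{-d/\gamma'}$ cubes on each of which $Dg$ varies by at most $\sigma/2$. If such a cube contains the centre of a regular $Q$, then on it $g$ multiplies Euclidean distances by at least $\sigma/2$. It therefore contains at most $C_L\sigma^{-d}$ centres of regular cubes whose tubes meet a given box. So regular tubes cover at most $C_L\sigma^{-d-d/\gamma'}h^d\delta_U$ of any box.

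There are at most $C_L\sigma^{1+d+d/\gamma'}h^{-d}$ heavy boxes. Their total intersection with $W_U$ thus has measure at most $C_L\sigma\delta_U\le C_L\varepsilon/\Lambda\le\varepsilon/4$. Consequently the light boxes with $n_A\ge1$ contain at least $\varepsilon/4$ of $E$.

We construct a pattern on each of these boxes. Let $U'$ be the least level at which the bound (5.2) for $\lambda(W_{U'})$ is at most $\varepsilon/300$. Then $2^{U'-U}\le C_L\Lambda$. Given $g_{j-1}$, each nodal value of $g_j$ has at most $C_L$ possibilities. As in Kolmogorov and Tikhomirov (1961), the restriction of $g_{U'}$ to one $Q\in\mathscr D_U$ can therefore be specified by $C_L(U+\Lambda^d)\le C_L\Lambda^d$ bits.

Let $\tilde g$ be the piecewise linear interpolant of $g_{U'}$ on a standard triangulation of $\Sigma$ of mesh $2^{-CU}$, so fine that $|\tilde g-g|\le2\delta_{U'}$. Its winding number $\tilde w$ equals $w$ outside $W_{U'}$. Also $\tilde g(Q)\subset T_Q$ for $Q\in\mathscr D_U$.

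Choose $x_0\in A$ with $CU$ binary digits, outside the affine hulls of all image simplices. For $x\in A$ outside a union of $2^{CU}$ hyperplanes, $\tilde w(x)-\tilde w(x_0)$ is the signed number of simplices crossed by the segment from $x_0$ to $x$. Only the $n_A$ cubes whose tubes meet $A$ contribute. From their descriptions, $x_0$ and $\tilde w(x_0)$, one can thus compute $\tilde w(x)$ in time $2^{CU}$. Truncating $x$ to sufficiently many digits, still $CU$, affects a set of total measure at most $\varepsilon^2$.

We obtain patterns $\pi_A$, supported on the boxes $A$, which equal $f$ there outside a set of total measure $\varepsilon/300+\varepsilon^2$. Their lengths satisfy $b_A+\ell^2\le C_Ln_A\Lambda^d$, which is at most a fixed power of $\ell$. Summing over the light boxes with $n_A\ge1$ gives
$$\sum_Ay(\pi_A,E)\ge\varepsilon/8,\qquad\sum_A(b_A+\ell^2)\le C_L\Lambda^dh^{-d}\le C_L\varepsilon^{-d/\gamma}.$$
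One of these patterns satisfies (i).

*The case $\gamma=1$.* Replace $W_U$ by the union of the boxes of side $h=2^{-U}$ with $n_A\ge1$. This union has measure at most $C_Lh$. At each level $j$, at most $C_L2^{dj}$ dyadic cubes of $\Omega$ meet $\operatorname{range}(g)$. The remaining boxes are therefore covered by $C_L2^{dU}$ dyadic cubes of side at least $h$ on which $f$ is constant.

If half of $E$ lies in these cubes, one of them gives a pattern of length $CU$ and yield at least $c_L\varepsilon2^{-dU}$. This proves (ii) and Case 1 of (i). In Case 2, call a box heavy if $n_A>\Lambda^2$. Heavy boxes then have total measure at most $C_Lh/\Lambda^2\le\varepsilon/4$, and the rest of the argument is unchanged. $\square$

**REMARK 4.** Suppose that $\gamma>1$ and that the least singular value of $Dg$ is everywhere at least a fixed $\sigma_0>0$. Self-intersections are still allowed. The count of regular cubes, with $\sigma=\sigma_0$, shows that all $n_A$ are bounded. Take $\Lambda=\ell^{1/d}$, treat boxes with $n_A=0$ as for $\gamma=1$, and treat all other boxes as light. This gives a pattern with $b=O(\ell)$ and yield at least $c(b+\ell)\varepsilon^{1+d/\gamma}$.

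Now replace $R^2$ by $\max(q,1)R$ in (4.1). The failure probability of the tests is at most $R^2e^{-2qR}=O(\psi^q)$, and the proof of Theorem 4.1(i) goes through with $B$ a sufficiently large multiple of $\log n$. For these sets the exact rate is therefore attained in polynomial time.

## APPENDIX

We use the following known facts. The constants depend only on the dimensions and on $D$.

**(P1)** For every absolutely continuous probability measure on $\mathbb R^k$ and every $r\ge1$, there is a nonzero polynomial $P$ of degree at most $r$ such that each component of $\{P\ne0\}$ has probability at most $Cr^{-k}$. See Guth and Katz (2015) and, for this form, Guth (2016), Theorem 1.4.

**(P2)** If $P$ is a polynomial on $\mathbb R^k$ of degree at most $r$, then $\{P=0\}$ and $\{P\ne0\}$ have at most $Cr^k$ components [Milnor (1964), Warren (1968)]. The zero set of a nonzero polynomial of degree at most $D$ meets at most $Cr^{k-1}$ components of $\{P\neq0\}$ [Barone and Basu (2012)].

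**(P3)** Any $m$ points in $\mathbb R^N$, $N\ge2$, can be ordered so that every set $\{P>0\}$ with $\deg P\le D$ separates at most $Cm^{1-1/N}\log(2m)$ consecutive pairs. This is the spanning path theorem of Chazelle and Welzl (1989), applied to a family with dual shatter function $O(m^N)$.

**(P4)** If $\deg P\le D$ and the largest coefficient of $P$ has modulus 1, then $\lambda\{x\in\Omega:|P(x)|\le t\}\le Ct^{1/D}$ [Brudnyi and Ganzburg (1973)].

The last lemma is a version of Vitushkin's covering argument [see Yomdin and Comte (2004)].

**LEMMA A.1.** *Let $P$ be a nonzero polynomial on $\mathbb R^J$ of degree at most $r$. Up to a null set, the closed $\rho$-neighbourhood of $\{P=0\}$ is covered by Borel sets $Z_I$, $\varnothing\ne I\subset J$, such that every section of $Z_I$ with $x_{J\setminus I}$ fixed has measure at most $C(r\rho)^{|I|}$.*

**PROOF.** For $x$ in the neighbourhood, take a face of $x+[-\rho,\rho]^J$ of least dimension that meets $\{P=0\}$. The points for which this face is a vertex form a null set. Put $x$ in $Z_I$ if such a face is parallel to $\mathbb R^I$. These sets are semialgebraic.

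By minimality, the relative boundary of the face contains no zero of $P$. So the face contains a whole component of the zero set of $P$ in its affine hull. For fixed $x_{J\setminus I}$ there are $2^{|J\setminus I|}$ possible affine hulls, and by (P2) each carries at most $Cr^{|I|}$ components. Each component confines $x_I$ to a cube of side $2\rho$. $\square$
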